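\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Area}{Area}

\begin{document}

\title{\huge Matrix Product States Beyond the Neural Tangent Kernel: Non-Convergence and the Group of the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) theory of periodic Matrix Product States (MPS) predicts that training converges on every data set at infinite bond dimension. We study the same model with labels of the order of the bond dimension, where training is no longer lazy, and show that it is governed by the group whose relators are the training strings. Our main theorem is that norm-constrained training fails on typical data. Take $m$ random strings of length $n$ over $d$ symbols, with $m$ roughly between $d^{n/3}$ and $d^{n/2}$. No first-order method started from Gaussian tensors can, in a number of steps independent of the bond dimension, bring the mean square error below an absolute constant using matrices of norm at most one. This holds although such matrices fit the labels exactly, even at bond dimension one. The cause is Kazhdan's property (T), and the proof gives an approximate version of a rigidity theorem of Connes and Jones. We also determine where the infinite MPS generalizes. For small normalized labels gradient flow always converges, and its prediction on a string vanishes to an order equal to the van Kampen area of that string. Hence it is undecidable whether a prediction is identically zero, and generalization from uniform samples begins at about $d^{n/2}$ examples.
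\end{abstract}

\section{Introduction}
Matrix Product States (MPS) represent a function of a string by a product of matrices, one for each symbol. They come from quantum many-body physics and are now used for classification and for generative modelling~\cite{SS,Han}. The loss is not convex in the matrices, so a basic question is whether a large bond dimension makes training succeed.

Guo and Draper~\cite{GD} approached this question through the Neural Tangent Kernel (NTK). They argued that the kernel of a periodic MPS is constant and positive definite at infinite bond dimension, and concluded that training converges without assumptions on the data. In their limit the tensors do not move. For one-hot features the kernel is moreover diagonal, so the labels have no influence on any unseen string. It is natural to ask what the model learns once the tensors do move, and whether convergence is then still independent of the data.

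We answer both questions in terms of one object, the group $G_S$ that has a generator for each matrix and a relator for each string of the data set $S$. In Section~\ref{sec:group} we show that a first-order method can only affect strings that are trivial in $G_S$. In Section~\ref{sec:regression} we prove the converse for gradient flow, and find the number of samples at which generalization begins. Section~\ref{sec:failure} contains the main result, Theorem~\ref{thm:main}: for almost every data set in a wide range of sizes, every first-order method with normalized tensors fails to fit even a constant function. The proofs are in the appendices.

\subsection{Dynamics Beyond the NTK and Related Work}
The NTK was introduced in~\cite{JGH}, and the role of the output scale in lazy training was identified in~\cite{COB}. Limits with feature learning are known for neural networks~\cite{YH} and for deep linear networks~\cite{CCFF}. Expansions around the kernel limit appear in~\cite{HY} and, for CP tensor decompositions, in~\cite{YGG}. For tensor networks, recent work concerns the validity of the Gaussian limit~\cite{WLY}, the absence of poor local minima~\cite{ZZL}, and targets that are hard in the worst case~\cite{FWBH}. In our theorem the target is trivial, and the difficulty comes from the positions of the samples. Huh~\cite{Huh} observed in experiments that a regularized three-site periodic MPS learns unitary representations of finite groups. We know of no earlier description of periodic MPS training beyond the NTK at infinite bond dimension.

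Our tools come from two other fields. The exponents $1/2$ and $1/3$ are those of Gromov~\cite{Gro} and \.Zuk~\cite{Zuk} for random groups, and we adapt the diagram count of Ollivier~\cite{Oll} and the spectral argument of Garland~\cite{Gar}. The closest ancestor of the main theorem is the result of Connes and Jones~\cite{CJ} that a free group factor cannot contain the factor of an infinite group with property (T); see also~\cite{PopaVC}. That result concerns exact representations. A small loss gives only an approximate representation, whose complexity can grow without bound as the loss decreases. To handle this we combine Popa's deformation and spectral gap arguments~\cite{Popa07,Popa08} with the idea that property (T) improves almost invariant vectors away from a small defective region. The latter is due to Kun~\cite{Kun} for graphs, and was developed for matrices by Alekseev, Liu and Thom~\cite{ALT}. Our variational construction of the good region differs from theirs, and we do not use their theorems.

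\subsection{Mathematical Preliminaries and Notations}\label{sec:prelim}
Let $n,d\ge2$. A \emph{string} is an element $x\in\{0,\dots,d-1\}^n$. A \emph{letter} is a pair $e=(k,s)$ of a site and a symbol, and we write $e\in x$ when $x_k=s$. An MPS of bond dimension $D$ has one real $D\times D$ matrix $A_e$ for each letter. With one-hot features its output and its normalized output are
\begin{align}
\Psi(x)=\Tr\big(A_{1,x_1}\cdots A_{n,x_n}\big),\qquad f(x)=\Psi(x)/D .
\end{align}
We write $\tr=\Tr/D$, and $\|\cdot\|$ is the operator norm.

A \emph{word} is a product of symbols $a_e$ and $a_e^*$, with no cancellation. We evaluate it on matrices by $a_e\mapsto A_e$, $a_e^*\mapsto A_e^T$, and we read it in a group by $a_e^*\mapsto a_e^{-1}$. For $e=(k,x_k)$ put
\begin{align}
r_x=a_{1,x_1}\cdots a_{n,x_n},\qquad
b_{e,x}=\big(a_{k+1,x_{k+1}}\cdots a_{n,x_n}\,a_{1,x_1}\cdots a_{k-1,x_{k-1}}\big)^* .
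\end{align}
Then $f(x)=\tr r_x(A)$ and $\partial\Psi(x)/\partial A_e=b_{e,x}(A)$.

A \emph{Gaussian matrix} has independent $\mathcal N(0,1/D)$ entries, as in~\cite{GD}. We use two standard facts~\cite{MS,Red}. As $D\to\infty$, its norm is at most $3$ with probability tending to one. Also, the normalized trace of a word $w$ in independent Gaussian matrices converges in probability to
\begin{align}
\tau(w)=\#\{\text{non-crossing pairings of $w$ that join each symbol to its own adjoint}\}.
\end{align}
This is the trace of a free circular family. Note that $0\le\tau(w)\le2^{|w|}$, and that $\tau(w)>0$ exactly when $w$ is trivial in the free group.

\section{Infinite MPS and the Group of the Data}\label{sec:group}
For a data set $S=\{x^{(1)},\dots,x^{(m)}\}$ define its group and its \emph{closure} by
\begin{align}
G_S=\langle\,a_e\mid r_x,\ x\in S\,\rangle,\qquad \overline S=\{x: r_x=1\text{ in }G_S\}.
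\end{align}
The group enters training for a simple reason. If $x\in S$, the gradient $b_{e,x}$ is equal in $G_S$ to the generator $a_e$ that it updates.

\subsection{First-Order Methods}
\begin{definition}\label{def:method}
A \emph{first-order method} on $S$ is a finite sequence of the following operations, the same for every $D$. Each operation produces a matrix whose \emph{type} is a letter.
\begin{enumerate}
\item Draw a new independent Gaussian matrix, of any prescribed type.
\item From $X,Y$ of type $e$, form $cX+c'Y$, of type $e$. The scalars $c,c'$ are arbitrary real random variables that are bounded in probability as $D\to\infty$.
\item From $X$ of type $e$, form $X\varphi(X^TX)$, of type $e$, for a fixed continuous $\varphi:[0,\infty)\to\mathbb R$.
\item For $x\in S$ and $e\in x$, evaluate $b_{e,x}$ on earlier matrices of the corresponding types. The result has type $e$.
\end{enumerate}
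The method outputs one matrix $A_e$ of each type.
\end{definition}

This includes any fixed number of steps of gradient descent on a smooth loss of the values $f(x)$, $x\in S$. It allows mini-batches, momentum, weight decay, adaptive scalar step sizes, added noise, site-by-site sweeps and clipping of singular values.

\begin{theorem}\label{thm:closure}
For every first-order method on $S$ and every $x\notin\overline S$, we have $f(x)\to0$ in probability as $D\to\infty$.
\end{theorem}

\subsection{Relations with Finitely Presented Groups}
Binary data sets already produce all finitely presented groups.

\begin{proposition}\label{prop:encode}
From a finite presentation of a group $\Gamma$ and a word $w$ one can compute a data set $S$ with $d=2$, in which every letter occurs, and a string $x$, with the following properties. The group $G_S$ is the free product of $\Gamma$ with a free group, and $x\in\overline S$ if and only if $w=1$ in $\Gamma$.
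\end{proposition}
Both statements are proved in Appendix~\ref{app:methods}.

\section{Regression Beyond the NTK}\label{sec:regression}
\subsection{Dynamics of MPS}
Consider the flow of~\cite{GD}, with Gaussian initialization, loss $\frac12\sum_i(\Psi(x^{(i)})-Y_i)^2$ and learning rate $1/D$. We change only the size of the labels, taking $Y_i=Dy_i$ with $y\in\mathbb R^m$ fixed. The flow is
\begin{align}\label{eq:flow}
\frac{d}{dt}A_e=\sum_{i:\,e\in x^{(i)}}\big(y_i-f(x^{(i)})\big)\,b_{e,x^{(i)}}(A).
\end{align}
Its velocity does not vanish as $D\to\infty$.

Let $\Area(x)$ be the least number of conjugates of the words $r_{x^{(i)}}^{\pm1}$ whose product is $r_x$ in the free group. It is finite exactly on $\overline S$. A \emph{substitution by $x^{(i)}$} replaces one occurrence of some $a_e$ by $b_{e,x^{(i)}}$, or of $a_e^*$ by $b_{e,x^{(i)}}^*$, where $e\in x^{(i)}$. Let $Q_iw$ be the sum of the results of all such substitutions in $w$, and let $Q_y=\sum_iy_iQ_i$.

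\begin{theorem}\label{thm:area}
For every $S$ there are $\varepsilon_0=\varepsilon_0(n,m)>0$ and analytic functions $F_x$ on $\{|y|<\varepsilon_0\}$ with the following properties. For $|y|<\varepsilon_0$, with probability tending to one as $D\to\infty$, the flow \eqref{eq:flow} converges exponentially fast to an exact fit. The trained value of $f(x)$ tends to $F_x(y)$ in probability. If $x\notin\overline S$ then $F_x\equiv0$. If $\Area(x)=N<\infty$ then
\begin{align}\label{eq:area}
F_x(y)=\frac{\tau(Q_y^N r_x)}{n^N\,N!}+O(|y|^{N+1}),
\end{align}
and the first term is a nonzero polynomial with nonnegative coefficients.
\end{theorem}

\begin{remark}
The NTK prediction is the linear part of $F_x$, and it lives on the strings of area one, which form $S$. By Proposition~\ref{prop:encode} and the Novikov--Boone theorem~\cite{LS}, no algorithm decides from a binary data set $S$ and a string $x$ whether $F_x\equiv0$. The theorem is proved in Appendix~\ref{app:area}.
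\end{remark}

\begin{example}
For $n=d=2$ and $S=\{00,01,10\}$, the string $11$ has area three, and $F_{11}(y)=y_{00}y_{01}y_{10}/6+O(|y|^4)$.
\end{example}

\subsection{The Sample Complexity of Generalization}
A \emph{sign product} is a function $\chi(x)=\prod_k\chi_k(x_k)$ with $\chi_k(s)=\pm1$. Constants $\pm1$ and parities are examples. Multiplying each $A_{k,s}$ by $\chi_k(s)$ preserves the initial law and multiplies $f$ by $\chi$. So for labels $y_i=\varepsilon\chi(x^{(i)})$ with small $\varepsilon>0$, Theorem~\ref{thm:area} says that the limit predicts the correct sign on $\overline S$ and predicts zero elsewhere. The margins may be very small. The size of $\overline S$ is as follows.

\begin{theorem}\label{thm:samples}
Let $x^{(1)},\dots,x^{(m)},x$ be independent and identically distributed strings.
\begin{enumerate}
\item For every distribution, $\Prob(x\notin\overline S)\le 2d^{\lceil n/2\rceil}/(m+1)$.
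\item Fix $\varepsilon>0$. For the uniform distribution and $m\le d^{(1/2-\varepsilon)n}$, we have $\Prob(x\in\overline S)\to0$ as $d^n\to\infty$.
\end{enumerate}
\end{theorem}
For long strings the sample exponent thus drops from $1$ in the NTK limit to $1/2$, and by Theorem~\ref{thm:closure} no first-order method lowers it further. The proof is in Appendix~\ref{app:random}.

\section{Non-Convergence of Training}\label{sec:failure}
\subsection{Typical Data Sets Cannot Be Fitted}
We now take labels of full size and require the normalization $\|A_e\|\le1$, which projected gradient descent enforces by clipping singular values. Any sign product is fitted exactly under this constraint, at every bond dimension, by $A_{k,s}=\chi_k(s)I$.

Call $S$ \emph{$\delta$-obstructed} if, for every sign product $\chi$ and every first-order method on $S$,
\begin{align}\label{eq:obstructed}
\lim_{D\to\infty}\Prob\Big(\max_e\|A_e\|\le1\ \text{ and }\ \frac1m\sum_{i=1}^m\big(f(x^{(i)})-\chi(x^{(i)})\big)^2\le\delta\Big)=0 .
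\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ such that the following holds for every $\varepsilon>0$. Let $n\ge3$, and let $S$ consist of $m$ independent uniform strings, where
\begin{align}
d^{\lceil n/3\rceil+\varepsilon n}\le m\le d^{(1/2-\varepsilon)n}.
\end{align}
Then $S$ is $\delta$-obstructed with probability tending to one as $d^n\to\infty$.
\end{theorem}

The theorem covers long binary strings. It also covers the completion of a rank-one $d\times d\times d$ tensor from between $d^{1+\varepsilon}$ and $d^{3/2-\varepsilon}$ entries. The method and its number of steps may depend on $S$ in any way. There is a deterministic version as well.

\begin{theorem}\label{thm:kazhdan}
If every letter occurs in $S$ and $G_S$ has an infinite subgroup with property (T), then $S$ is $\delta$-obstructed for some $\delta=\delta(S)>0$.
\end{theorem}
Applying Proposition~\ref{prop:encode} to $\mathrm{SL}_3(\mathbb Z)$ gives an explicit binary example.

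\begin{remark}
The constraint alone is not the obstacle. Suppose each $x^{(i)}$ contains a letter $e_i$ absent from the earlier strings. Clip large multiples of Gaussian matrices to norm one, so that all $\tr A_e^TA_e$ are close to $1$. Then replace $A_{e_i}$ by $\chi(x^{(i)})\,b_{e_i,x^{(i)}}(A)$ for $i=1,\dots,m$ in turn. This first-order method reaches any prescribed accuracy within the constraint.
\end{remark}

\begin{remark}
Some bound on the norms is necessary, since one can rescale a fit obtained from Theorem~\ref{thm:area}. The theorems say nothing about a number of steps that grows with $D$, about initialization near the identity, or about entrywise updates such as Adam.
\end{remark}

\subsection{Rigidity of the Infinite Limit}\label{sec:rigidity}
Both theorems follow from one statement about the limit. Let $c=(c_j)$ and $\tilde c=(\tilde c_j)$ be two finite families of the same size which together form a free circular family. They are the limits of two independent draws of all the Gaussian matrices used by a method. Let $\mathcal M\subset\mathcal N$ be the von Neumann algebras generated by $c$ and by $(c,\tilde c)$, with trace $\tau$. We write $\ip\xi\eta=\tau(\eta^*\xi)$, $\|\xi\|_2^2=\ip\xi\xi$ and $\|\xi\|_1=\tau(|\xi|)$. The rotations
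\begin{align}
\alpha_\theta(c)=\cos\theta\,c+\sin\theta\,\tilde c,\qquad \alpha_\theta(\tilde c)=-\sin\theta\,c+\cos\theta\,\tilde c
\end{align}
form a group of trace-preserving automorphisms of $\mathcal N$.

Let $V$ be a random element of $\mathcal M$ with finitely many values, each a polynomial in $c,c^*$ of norm at most one. Assume that $V$ and $V^*$ have the same law. Define self-adjoint contractions on $L^2(\mathcal N)$ by
\begin{align}
\Pi_\theta\,\xi=\E\big[V\,\xi\,\alpha_\theta(V)^*\big].
\end{align}

\begin{proposition}\label{prop:rigidity}
There is an absolute constant $\lambda_0>0$ such that the following three conditions never hold together with $\lambda\le\lambda_0$.
\begin{enumerate}
\item[(H1)] $\E\,\tau(VV^*)\ge1-\lambda$.
\item[(H2)] $\Pi_{\pi/2}$, and the restriction of $\Pi_0$ to $L^2(\mathcal N)\ominus L^2(\mathcal M)$, have norm at most $\lambda$.
\item[(H3)] There is a positive $b\in\mathcal M$ with $\|b\|_2\le\lambda$ such that, for all $\theta$ and $\xi$,
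\[
\|(\Pi_\theta^2-\Pi_\theta)\xi\|_2\le\lambda\|\xi\|_2+\|b\xi\|_2+\|\xi\alpha_\theta(b)\|_2 .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
In the application $V$ is a product of trained matrices. A vector almost fixed by $\Pi_\theta$ is an approximate change of gauge between two training runs whose initializations have correlation $\cos\theta$. One exists at $\theta=0$ by (H1), and none exists at $\theta=\pi/2$ by (H2). We use (H3) to repair such a vector after each small increase of $\theta$. The number of repairs is not bounded in terms of $\lambda$, so the main work is to prevent their errors from accumulating. The proposition is proved in Appendix~\ref{app:rigidity}, and the two theorems in Appendix~\ref{app:main}.
\end{remark}

\section{Conclusion}
Beyond the lazy regime, the infinite periodic MPS depends on its data through the group $G_S$. The word problem of this group decides where the model can generalize, and the area of a string gives the order of the prediction. Property (T) prevents normalized tensors from fitting the data, and this happens for typical data sets. So the convergence that the NTK guarantees on all data does not extend to this setting.

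We do not know whether the obstruction survives a number of steps polynomial in $D$. The exponent $1/3$ may also not be optimal, since property (T) has recently been established above density $1/4$ for Gromov's random groups~\cite{Opp}.

\clearpage
\appendix

\section{First-Order Methods at Infinite Bond Dimension}\label{app:methods}
Let $\Xi=(\Xi_j)$ be the Gaussian matrices drawn by a method, and let $c=(c_j)$ be the corresponding circular family. Give $c_j$ the \emph{degree} $a_e\in G_S$ if $\Xi_j$ has type $e$, give $c_j^*$ the inverse degree, and extend multiplicatively to words. A polynomial has degree $g$ if all its words do. A word of degree $g\ne1$ is nontrivial in the free group, so its trace is zero.

\begin{lemma}\label{lem:degree}
Let $X$ be a matrix of type $e$ produced by the method, and let $g=a_e$. For every $\varepsilon>0$ there are a constant $C$ and a finite set $W$ of words of degree $g$ with the following property. For all large $D$, with probability at least $1-\varepsilon$, there are real $\gamma_w\in[-C,C]$ such that $\|X-\sum_{w\in W}\gamma_ww(\Xi)\|\le\varepsilon$.
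\end{lemma}
\begin{proof}
Say that a sequence of random matrices has degree $g$ if it has the stated property. Such a sequence is bounded in norm in probability. It follows that degrees multiply under products and invert under transposition. They are also preserved by linear combinations whose coefficients are bounded in probability. On the event $\|X\|\le C$ we can approximate $\varphi$ uniformly on $[0,C^2]$ by a polynomial, so $X\varphi(X^TX)$ has the same degree as $X$. Finally $b_{e,x}=a_e$ in $G_S$ for $x\in S$, because $a_eb_{e,x}^*$ is a cyclic permutation of $r_x$. The lemma follows by induction on the operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
In the terminology of the last proof, $r_x(A)$ has degree $r_x\neq1$. Every word of that degree has normalized trace tending to zero in probability.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $S$ is not $\delta$-obstructed, then for some graded circular family as above there are real polynomials $P_e\in\mathcal M$ of degree $a_e$ such that
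\[
\|P_e\|\le1,\qquad \frac1m\sum_{x\in S}\tau(r_x(P))\ge1-2\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Take a method, a sign product and a sequence $D\to\infty$ along which the probability in \eqref{eq:obstructed} is bounded below. Fix a sufficiently small $\varepsilon>0$. For each large $D$ in the sequence choose an outcome in that event. We can do so in such a way that the approximations of Lemma~\ref{lem:degree} hold, all $\|\Xi_j\|\le3$, and $\tr w(\Xi)\to\tau(w)$ for every word $w$.

Along a subsequence the coefficients converge. This gives polynomials $P_e$ of degree $a_e$ with $\limsup\|P_e(\Xi)-A_e\|\le\varepsilon$. Then $\tau((P_e^*P_e)^j)\le(1+\varepsilon)^{2j}$ for all $j$, so $\|P_e\|\le1+\varepsilon$ because $\tau$ is faithful. On the chosen outcomes the average of $\chi f$ over $S$ is at least $1-\sqrt\delta$. It remains to multiply $P_{k,s}$ by $\chi_k(s)/(1+\varepsilon)$.
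\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
Identify a binary string with the set of sites where it equals $1$. Put $p_0=1$, $p_k=a_{1,0}\cdots a_{k,0}$ and $h_k=p_{k-1}a_{k,1}p_k^{-1}$. The elements $p_k,h_k$ with $1\le k\le n$ form a basis of the free group, and $r_x=(\prod_{k\in x}h_k)\,p_n$, with the factors in increasing order.

Let $L$ bound the lengths of $w$ and of the relators of $\Gamma$. Use one site $(j,g)$ for each $j\le L$ and each generator or formal inverse $g$, ordered first by $j$. Encode a word $g_1\cdots g_l$ by the set $\{(1,g_1),\dots,(l,g_l)\}$. Let $S$ consist of the empty set, all pairs $\{(j,g),(j',g^{-1})\}$, and the codes of the relators. Let $x$ be the code of $w$. The empty set imposes $p_n=1$. The pairs say exactly that $h_{j,g}$ is independent of $j$ and is inverse to $h_{j,g^{-1}}$. The remaining strings impose the relations of $\Gamma$, and $p_1,\dots,p_{n-1}$ stay free.
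\end{proof}

\section{The Area Law}\label{app:area}
\begin{lemma}\label{lem:subst}
The least number of substitutions that turn $r_x$ into a word of positive trace is $\Area(x)$.
\end{lemma}
\begin{proof}
In the free group a substitution multiplies a word by a conjugate of a relator or of its inverse. So at least $\Area(x)$ substitutions are needed.

Conversely, let $\Area(x)=N<\infty$. Van Kampen's lemma~\cite{LS} gives a connected labelled plane graph whose outer boundary reads $r_x$ and whose $N$ bounded faces read relators. While a bounded face remains, some edge separates a bounded face from the outer face. Deleting that edge keeps the graph connected and changes the boundary word by one substitution. After $N$ deletions the graph is a tree, and its boundary word is trivial in the free group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Let $\mathcal B$ be the Banach algebra of complex series $P=\sum_wP_ww$ with norm $\sum_w|P_w|3^{|w|}$, and extend $*$ linearly. The functional $\tau$ has norm one on $\mathcal B$. So does $\tau_D(P)=\tr P(A(0))$ on the event that all $\|A_e(0)\|\le3$. For $\sigma\in\{\tau,\tau_D\}$ and $y\in\mathbb C^m$ consider the equation
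\begin{align}\label{eq:banach}
\dot P_e=\sum_{i:\,e\in x^{(i)}}\rho_i\,b_{e,x^{(i)}}(P),\qquad \rho_i=y_i-\sigma\big(r_{x^{(i)}}(P)\big),\qquad P_e(0)=a_e .
\end{align}
For $\sigma=\tau_D$ and real $y$, evaluating its solution at $A(0)$ gives the solution of \eqref{eq:flow}.

\emph{Convergence.} We have $\dot\rho=-K\rho$, where $K_{ij}=\sum_{e}\sigma\big(b_{e,x^{(i)}}(P)^*\,b_{e,x^{(j)}}(P)\big)$ and the sum is over common letters. At $t=0$ and $\sigma=\tau$ we have $K=nI$ and $\rho=y$. Choose $r=r(n,m)\le1$ so that $K$ changes by at most $n/4$ in norm while all $\|P_e-a_e\|\le r$. Put $\varepsilon_0=rn/(8\sqrt m\,4^{n-1})$ and let $|y|<\varepsilon_0$.

The bounds $\|K(0)-nI\|\le n/4$ and $|\rho(0)|\le2\varepsilon_0$ hold for $\tau$, and they hold for $\tau_D$ with probability tending to one. As long as $\|P_e-a_e\|\le r$ they imply
\[
|\rho(t)|\le|\rho(0)|e^{-nt/2},\qquad \|\dot P_e\|\le\sqrt m\,4^{n-1}|\rho(t)| .
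\]
The total displacement is therefore at most $r/2$. So the solution exists for all time and converges at a uniform exponential rate. For $\sigma=\tau$ it is holomorphic in $y$, and hence so is $F_x(y)=\tau(r_x(P(\infty)))$.

The functionals $\tau_D$ have norm one and converge to $\tau$ on each word. Hence they converge uniformly on compact subsets of $\mathcal B$, in probability. By Gronwall's inequality the solutions of \eqref{eq:banach} converge on bounded time intervals, and the uniform rate extends this to $t=\infty$.

\emph{Expansion.} Take $\sigma=\tau$ and put $g_w(t)=\tau(w(P(t)))$, extended linearly in $w$. The bounds above give $g_w(t)=\tau(w)+O(|y|)$ and $K=nI+O(|y|)$, uniformly in $t$. By Duhamel's formula, $\rho(t)=ye^{-nt}+O(|y|^2e^{-nt/2})$. The Leibniz rule gives $\dot g_w=\sum_i\rho_i\,g_{Q_iw}$. Integrate this identity $N$ times, for any finite $N\le\Area(x)$. The initial terms vanish by Lemma~\ref{lem:subst}, and we obtain
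\[
F_x(y)=\sum_{i_1,\dots,i_N}\int_{t_1>\dots>t_N>0}\rho_{i_1}(t_1)\cdots\rho_{i_N}(t_N)\,g_{Q_{i_N}\cdots Q_{i_1}r_x}(t_N)\,dt .
\]
Inserting the estimates yields \eqref{eq:area}. If $\Area(x)=\infty$, then $F_x$ vanishes to every order and is zero. If $N=\Area(x)$, the coefficients of $\tau(Q_y^Nr_x)$ are nonnegative, and one of them is positive by Lemma~\ref{lem:subst}.
\end{proof}

\section{The Group of a Random Data Set}\label{app:random}
A van Kampen diagram, planar or spherical, is \emph{reduced} if no two faces are mirror images across a common edge. A letter occurs at most once in $r_x$. So in a reduced diagram over $S$, adjacent faces carry different strings. We use the following form of Gromov's local-to-global principle~\cite[Theorem 60]{Oll}.

\begin{quote}
For every $C>0$ there is $K$, depending only on $C$, with this property. Suppose that all relators of a finite presentation have length $n$, and that every reduced planar diagram with $F\le K$ faces has boundary length at least $CnF$. Then every reduced planar diagram with any number $F$ of faces has boundary length at least $CnF/2$.
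\end{quote}

\begin{lemma}\label{lem:aspherical}
Fix $\varepsilon\in(0,1/2)$ and draw $m\le2d^{(1/2-\varepsilon)n}$ independent uniform strings. With probability tending to one as $d^n\to\infty$, they are distinct and admit no reduced spherical diagram. In that case $G_S$ is torsion-free.
\end{lemma}
\begin{proof}
Let $K$ correspond to $C=\varepsilon$, and put $K_1=K+2/\varepsilon+1$. Consider a reduced diagram with $F\le K_1$ faces that is a disc or a sphere. Group its faces into classes by sample index, with sizes $\mu_1\ge\mu_2\ge\cdots$. For each site $k$, record which pairs of faces share their edge at site $k$. This partial matching only joins different classes. Call these data the \emph{pattern}.

The matching can change from site $k$ to site $k+1$ only at a corner whose vertex has degree at least three. No vertex has degree one, so by Euler's formula there are at most $3\sum_v(\deg v-2)\le6F$ such corners. Hence there are $O(n^{6K_1})$ possible patterns.

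Let $l_j$ be the number of sites at which a face of class $j$ is matched to an earlier class. The probability that distinct sample indices realize the first $j$ classes is at most $m^jd^{-(l_1+\dots+l_j)}$. Take a union bound over patterns and use $n\le\log_2d^n$. With probability tending to one, every realized pattern then satisfies $l_1+\dots+l_j\le(1-\varepsilon)nj/2$ for all $j$. Its number of interior edges is at most
\begin{align}\label{eq:edges}
\sum_j\mu_jl_j=\sum_j(\mu_j-\mu_{j+1})(l_1+\dots+l_j)\le(1-\varepsilon)nF/2 .
\end{align}
The same count, for two faces matched at every site, shows that the samples are distinct.

By \eqref{eq:edges}, a reduced disc with $F\le K$ faces has boundary length at least $\varepsilon nF$. Summing over disc components gives the same bound for every reduced planar diagram of that size. So every reduced planar diagram has boundary length at least $\varepsilon nF/2$. Removing one face from a reduced spherical diagram leaves boundary length $n$, so the sphere has $F\le K_1$ faces. But it has $nF/2$ interior edges, which contradicts \eqref{eq:edges}.

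A presentation with no reduced spherical diagram has an aspherical presentation complex~\cite{Ger}, so its group is torsion-free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
View the $m+1$ strings as edges of a bipartite multigraph, each joining its first $\lfloor n/2\rfloor$ symbols to its remaining symbols. Along a path of training edges, all prefixes are equal in $G_S$ and all suffixes are equal to their inverse. So $x\in\overline S$ unless its edge is a bridge. There are at most $2d^{\lceil n/2\rceil}$ bridges, and exchangeability gives the first claim.

If $x\in\overline S\setminus S$, cap a least-area diagram for $r_x$ with a face labelled $x$. The result is a reduced spherical diagram over $S\cup\{x\}$. The second claim follows from Lemma~\ref{lem:aspherical} applied to the $m+1$ strings.
\end{proof}

\section{Proof of the Rigidity Proposition}\label{app:rigidity}
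Put $\En_\theta(\xi)=\ip{(1-\Pi_\theta)\xi}{\xi}\ge0$. When $\theta$ is understood we write $z'=\alpha_\theta(z)$. By density, all vectors may be taken in $\mathcal N$. The map $\Pi_0$ is positive on $\mathcal N$, satisfies $\Pi_0(1)\le1$, and does not increase the trace of positive elements. The isometry $\xi\mapsto\alpha_{-\theta}(\xi^*)$ turns $\Pi_\theta$ into $\Pi_{-\theta}$, and right multiplication by $z'=z'^*$ into left multiplication by $z$. So each statement below about left multiplication has a right-handed version.

\begin{lemma}\label{lem:tools}
For $\xi\in\mathcal N$ and a contraction $z\in\mathcal N$,
\begin{align}
&\|\Pi_\theta\xi-\xi\|_2^2\le2\En_\theta(\xi),\qquad \|\Pi_\theta(z\xi)-\Pi_0(z)\xi\|_2^2\le2\En_\theta(\xi),\label{eq:mult}\\
&|\ip{(z-\Pi_0(z))\xi}{\xi}|\le3\,\En_\theta(\xi)^{1/2}\|\xi\|_2,\label{eq:mass}\\
&\En_0(|\xi^*|)+\En_0(\alpha_{-\theta}|\xi|)\le2\En_\theta(\xi).\label{eq:kato}
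\end{align}
If $h\ge0$, $\|h\|_2=1$ and $U_s=1_{(s,\infty)}(h^2)$, then $\int_0^\infty U_s\,ds=h^2$ and
\begin{align}\label{eq:coarea}
\int_0^\infty\En_0(U_s)\,ds\le\En_0(h)+\sqrt{2\En_0(h)} .
\end{align}
\end{lemma}
\begin{proof}
The first bound is $(1-\Pi_\theta)^2\le2(1-\Pi_\theta)$. For the second, the difference equals $\E[Vz(\xi V'^*-V^*\xi)]$, and expanding the square gives $\E\|\xi V'^*-V^*\xi\|_2^2\le2\En_\theta(\xi)$. These two bounds and the self-adjointness of $\Pi_\theta$ give \eqref{eq:mass}.

For \eqref{eq:kato}, write $\xi=|\xi^*|^{1/2}v|\xi|^{1/2}$ with a partial isometry $v$. By Cauchy--Schwarz,
\[
|\ip{V\xi V'^*}{\xi}|^2\le\ip{V|\xi^*|V^*}{|\xi^*|}\;\ip{V'|\xi|V'^*}{|\xi|}.
\]
Apply the inequality of arithmetic and geometric means and average over $V$.

The last bound is Connes' level-set argument~\cite{Con}. The measure defined by $\varpi(I\times J)=\E\,\tau(V^*1_I(h)V1_J(h))$ has marginals dominated by the spectral measure of $h$, and $\int uv\,d\varpi=1-\En_0(h)$. Hence $\int(u-v)^2d\varpi\le2\En_0(h)$. The left side of \eqref{eq:coarea} equals $1-\int\min(u,v)^2d\varpi$. Now use $\min(u,v)^2=uv-\min(u,v)|u-v|$ and Cauchy--Schwarz.
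\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigidity}]
Suppose that (H1)--(H3) hold for a sequence of examples with $0<\lambda\to0$. We suppress the index of the sequence. All objects, including $\mathcal N$ and $\theta$, may depend on it, and all limits are taken along it.

\medskip\noindent\textbf{Step 1: clean vectors.}
Define the projections
\[
p=1_{(\sqrt\lambda,\infty)}(b),\qquad q=1_{[0,\sqrt\lambda]}\big(p+\Pi_0(p)\big).
\]
Thus $p$ is the defective region, and $q$ avoids both $p$ and its image. We have $\tau(p)\le\lambda$, $\tau(1-q)\le2\sqrt\lambda$ and $q(p+\Pi_0(p))q\le\sqrt\lambda$. Applying (H3) to $(1-p)\zeta(1-p')$ gives
\begin{align}\label{eq:idem}
\|(\Pi_\theta^2-\Pi_\theta)\zeta\|_2\le3\sqrt\lambda\,\|\zeta\|_2+2\|p\zeta\|_2+2\|\zeta p'\|_2 .
\end{align}

Call a sequence $\eta$ \emph{clean} if $\|\eta\|_2$ is bounded and $\En_\theta(\eta)$, $\|p\eta\|_2$ and $\|\eta p'\|_2$ all tend to zero. For a given sequence of angles, the clean sequences form a linear space that is closed for the seminorm $\limsup\|\cdot\|_2$.

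Let $\|\zeta\|_2$ be bounded. If $\zeta=q\zeta$, then $\|p\zeta\|_2\to0$ and
\[
\|p\,\Pi_\theta\zeta\|_2^2\le\E\|pV\zeta\|_2^2=\ip{\Pi_0(p)\zeta}{\zeta}\to0 .
\]
If in addition $\|\zeta p'\|_2\to0$, then $\En_\theta(\Pi_\theta\zeta)\to0$ by \eqref{eq:idem}. We draw two conclusions.
\begin{enumerate}
\item[(a)] $\Pi_\theta(q\xi q')$ is clean whenever $\|\xi\|_2$ is bounded.
\item[(b)] If $\eta$ is clean and $z=qzq$ is a contraction, then $\Pi_0(z)\eta$ is clean.
\end{enumerate}
For (a) use the preceding bounds on both sides. For (b), \eqref{eq:mult} gives $\Pi_0(z)\eta=\Pi_\theta(z\eta)+o(1)$. The preceding bounds with $\zeta=z\eta$ control the energy and the left defect, and $\|\Pi_0(z)\eta p'\|_2\le\|\eta p'\|_2$.

\medskip\noindent\textbf{Step 2: the good region.}
The set $\{Z\in\mathcal N:\frac12\le Z\le1\}$ is complete for $\|\cdot\|_1$, and the function
\[
J(Z)=\|q\,\Pi_0(Z)\,q\|_2^2-\tfrac43\tau(Z)
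\]
is bounded and continuous on it. Ekeland's principle~\cite{Eke} gives a point $Z$ of this set with $J(Z)\ge J(1)$ and $J(\tilde Z)\le J(Z)+\lambda\|\tilde Z-Z\|_1$ for every $\tilde Z$ in the set. Define
\[
Y=\Pi_0\big(q\,\Pi_0(Z)\,q\big),\qquad R=1_{(2/3,\,1]}(Y).
\]
Then $\frac23R\le Y\le\Pi_0(q)\le1$. Expanding $J$ around $Z$ gives
\begin{align}\label{eq:ekeland}
2\tau\big((Y-\tfrac23)(\tilde Z-Z)\big)+\|q\,\Pi_0(\tilde Z-Z)\,q\|_2^2\le\lambda\|\tilde Z-Z\|_1 .
\end{align}
By (H1) we have $J(1)\to-\frac13$. On the other hand $J(Z)\le\tau(Z^2-\frac43Z)\le-\frac13-\frac16\tau(1-Z)$. Hence $\|Z-1\|_2\to0$, then $\|Y-1\|_2\to0$, and so $\tau(R)\to1$.

\medskip\noindent\textbf{Step 3: if $\eta$ is clean, so is $R\eta R'$.}
Put $\nu=10^{-3}$. We claim that no subsequence carries clean unit vectors $\eta$ with $\|(Y-\frac23)\eta\|_2\le\nu$.

Suppose it does, and let $h=|\eta^*|$. Then $\En_0(h)\to0$ by \eqref{eq:kato}. The level sets $U_s$ of $h^2$ satisfy $\int\tau(U_s)\,ds=1$ and $\int\|(Y-\frac23)U_s\|_2^2\,ds\le\nu^2$. So by \eqref{eq:coarea} there is eventually a projection $U\ne0$ with
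\begin{align}\label{eq:U}
\En_0(U)+\|(Y-\tfrac23)U\|_2^2\le2\nu^2\tau(U).
\end{align}
For $t\in\{\frac12,1\}$ the element $Z_t=(1-U)Z(1-U)+tU$ lies between $\frac12$ and $1$, and
\[
Z_t-Z=tU-UZ-(1-U)ZU .
\]
Each of the three terms has $\|\cdot\|_1$ at most $\tau(U)$. By \eqref{eq:U}, its trace against $Y-\frac23$ is at most $\sqrt2\,\nu\,\tau(U)$ in absolute value. Thus \eqref{eq:ekeland} eventually gives $\|q\Pi_0(Z_t-Z)q\|_2^2\le9\nu\,\tau(U)$ for both values of $t$. Since $Z_1-Z_{1/2}=U/2$ and $\|\Pi_0U-U\|_2\le2\nu\|U\|_2$, we get $\|qUq\|_2\le14\sqrt\nu\,\|U\|_2$. Therefore
\[
\tau(qU)\le\|UqU\|_2\|U\|_2=\|qUq\|_2\|U\|_2\le14\sqrt\nu\,\tau(U)<\tfrac12\tau(U).
\]
But \eqref{eq:mass}, \eqref{eq:U} and $\Pi_0(q)\ge Y$ give $\tau(qU)\ge(\frac23-6\nu)\tau(U)$. This contradiction proves the claim.

Now let $\eta$ be clean. By (b), $Y\eta$ is clean. By polynomial approximation, $\varphi(Y)\eta$ is clean for each fixed continuous $\varphi$. Choose $\varphi\ge0$ supported within $\nu$ of $\frac23$ and equal to $1$ within $\nu/2$ of $\frac23$. The claim forces $\|\varphi(Y)\eta\|_2\to0$, since otherwise we could normalize along a subsequence. Choose a continuous $\psi$ with $|\psi-1_{(2/3,1]}|\le\varphi$ on $[0,1]$. Then $R\eta=\psi(Y)\eta+o(1)$ is clean. The right-handed version shows that $R\eta R'$ is clean.

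\medskip\noindent\textbf{Step 4: repair.}
Define
\[
\mu(\theta)=\inf_{\|\xi\|_2=1}\Big\{\En_\theta(\xi)+\|(1-R)\xi\|_2^2+\|\xi\,\alpha_\theta(1-R)\|_2^2\Big\},
\]
and let $\gamma=10^{-4}$. We claim that $\mu(\theta)\to0$ along any sequence of angles with $\mu(\theta)<\gamma$.

Take a unit vector $\xi$ for which the expression in braces is below $\gamma$. By \eqref{eq:mass} and $\Pi_0(q)\ge\frac23R$, we have $\|q\xi\|_2^2\ge\frac23-4\sqrt\gamma$. The same bound holds for $\|\xi q'\|_2^2$. Left and right multiplications commute, so $\|q\xi q'\|_2^2\ge\frac13-8\sqrt\gamma$. Let $\eta=R\,\Pi_\theta(q\xi q')\,R'$. Since $\|\Pi_\theta(R\xi R')-\xi\|_2\le3\sqrt\gamma$,
\[
\|\eta\|_2\ge|\ip\eta\xi|=|\ip{q\xi q'}{\Pi_\theta(R\xi R')}|\ge\tfrac13-11\sqrt\gamma>\tfrac15 .
\]
By (a) and Step 3, $\eta$ is clean. Also $\eta=R\eta R'$ exactly. Hence $\mu(\theta)\le25\,\En_\theta(\eta)\to0$, as claimed.

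Testing with $\xi=1$ shows that $\mu(0)\to0$. Since the angles in the claim are arbitrary,
\begin{align}\label{eq:omega}
\omega:=\sup\{\mu(\theta):\mu(\theta)<\gamma\}\to0 .
\end{align}

\medskip\noindent\textbf{Step 5: rotation.}
The values of $V$ are polynomials. So for each index there is $s_0>0$ such that $\|\alpha_t(V)-V\|\le\lambda$ for $|t|\le2s_0$. We claim that, with an absolute constant $C$,
\begin{align}\label{eq:step}
\mu(\theta+2s)\le C(\mu(\theta)+\lambda)\qquad\text{for all $\theta$ and }|s|\le s_0 .
\end{align}
This is Popa's transversality argument~\cite{Popa08}. Let $\beta$ be the automorphism with $\beta(c)=c$ and $\beta(\tilde c)=-\tilde c$. It fixes $L^2(\mathcal M)$ pointwise, and $\beta\alpha_{-s}=\alpha_s\beta$. The operator $\Pi_0$ preserves $L^2(\mathcal M)$, so (H2) gives
\[
\|\beta\zeta-\zeta\|_2^2\le4\operatorname{dist}(\zeta,L^2(\mathcal M))^2\le4\En_0(\zeta)/(1-\lambda).
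\]
Put $u=\mu(\theta)+\lambda$. Take a unit vector $\xi$ whose value in the definition of $\mu(\theta)$ is at most $u$, and let $h=\alpha_{-\theta}|\xi|$. Then $\En_0(h)\le2u$ by \eqref{eq:kato}, and $\En_0(\alpha_{-s}h)\le\En_0(h)+2\lambda$ by the choice of $s_0$. Therefore
\[
\|h-\alpha_{-2s}h\|_2=\|\alpha_sh-\alpha_{-s}h\|_2\le\|h-\beta h\|_2+\|\beta\alpha_{-s}h-\alpha_{-s}h\|_2=O(\sqrt u).
\]
Since $\|h(1-R)\|_2^2\le u$, it follows that
\[
\|\xi\,\alpha_{\theta+2s}(1-R)\|_2=\|\alpha_{-2s}(h)(1-R)\|_2=O(\sqrt u).
\]
Also $\En_{\theta+2s}(\xi)\le\En_\theta(\xi)+\lambda$. This proves \eqref{eq:step}.

Finally fix an index so late that $\lambda<\frac12$, $\mu(0)<\gamma$ and $C(\omega+\lambda)<\gamma$. By \eqref{eq:omega} and \eqref{eq:step}, $\mu(\theta)<\gamma$ implies $\mu(\theta+2s)<\gamma$ for $|s|\le s_0$. After finitely many steps we obtain $\mu(\pi/2)<\gamma$. But (H2) gives $\mu(\pi/2)\ge1-\lambda$, a contradiction.
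\end{proof}

\section{Proofs of Non-Convergence}\label{app:main}
The grading by $G_S$ supplies condition (H2). Group elements act on $\ell^2(G_S)$ by left translation.

\begin{lemma}\label{lem:kesten}
If $V$ has the random degree $g\in G_S$, then both norms in (H2) are at most the norm of $\E[g]$ on $\ell^2(G_S)$.
\end{lemma}
\begin{proof}
The algebra $\mathcal N$ is the free product of $\mathcal M$ and $\tilde{\mathcal M}=\alpha_{\pi/2}(\mathcal M)$. The decomposition into alternating words gives
\[
L^2(\mathcal N)\ominus L^2(\mathcal M)\cong L^2(\mathcal M)\otimes\mathcal K\otimes L^2(\mathcal M),\qquad
L^2(\mathcal N)\cong L^2(\mathcal M)\otimes\tilde{\mathcal K}\otimes L^2(\tilde{\mathcal M})
\]
for some Hilbert spaces $\mathcal K,\tilde{\mathcal K}$. In both cases $V$ acts on the first factor, and the right multiplication in $\Pi_0$ or $\Pi_{\pi/2}$ acts on the last. Words of different degrees are orthogonal. So we may split $\xi=\sum_{h\in G_S}\xi_h$ by the degree of the first factor, and $V$ sends degree $h$ to degree $gh$. Thus for $\theta\in\{0,\pi/2\}$, on the respective space,
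\[
|\ip{\Pi_\theta\xi}{\zeta}|\le\E\sum_h\|\xi_h\|_2\|\zeta_{gh}\|_2\le\|\E[g]\|\,\|\xi\|_2\|\zeta\|_2 .\qedhere
\]
\end{proof}

For $W\in\mathcal M$ put $\pi(W)\xi=W\xi\,\alpha_\theta(W)^*$. The map $\pi$ preserves products and adjoints. For jointly distributed random contractions $W,\tilde W$, the triangle and Jensen inequalities give
\begin{align}\label{eq:replace}
\big\|\E[\pi(W)-\pi(\tilde W)]\xi\big\|_2\le\|b\xi\|_2+\|\xi\alpha_\theta(b)\|_2,\qquad b=\big(\E|W-\tilde W|^2\big)^{1/2}.
\end{align}
Here $\|b\|_2^2=\E\|W-\tilde W\|_2^2$. Errors of this form can be added, because $\|b_1\xi\|_2+\|b_2\xi\|_2\le\|(2b_1^2+2b_2^2)^{1/2}\xi\|_2$, and likewise on the right.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the sites into three consecutive blocks of lengths $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$. Below, $\E$ averages over a uniform element $x$ of $S$.

\emph{Properties of the data.} Let $N_j\le N=d^{\lceil n/3\rceil}$ be the number of possible values of block $j$. Then $m/(N\log N)\to\infty$. By Chernoff's bound, with probability tending to one every value of block $j$ has empirical frequency $(1+o(1))/N_j$. The matrix of joint frequencies of blocks $i\ne j$, multiplied by $\sqrt{N_iN_j}$, is an average of $m$ independent matrices. Their norms and second moments are at most $N$, and their common mean has rank one. By the matrix Bernstein inequality~\cite{Tro}, the average is within $o(1)$ of this mean.

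Dividing the joint frequencies by the square roots of their marginals therefore gives a matrix with second singular value at most $\kappa=o(1)$. Equivalently, for Hilbert-space-valued functions $\phi,\psi$ of two different blocks,
\begin{align}\label{eq:mixing}
|\E\ip\phi\psi-\ip{\E\phi}{\E\psi}|\le\kappa\big(\E\|\phi\|^2-\|\E\phi\|^2\big)^{1/2}\big(\E\|\psi\|^2-\|\E\psi\|^2\big)^{1/2}.
\end{align}
By Lemma~\ref{lem:aspherical} and Theorem~\ref{thm:samples}, we may also assume that the samples are distinct, that $G_S$ is torsion-free, and that some string lies outside $\overline S$.

\emph{The regular representation.} Let $g_j(x)\in G_S$ be the $j$th block of $r_x$, so that $g_1g_2g_3=1$ on $S$. On $\ell^2(G_S)^3$ define $(T\xi)_j=\E[g_j]\xi_{j+1}$, with indices modulo three, and put $H=(T+T^*)/2$. We have
\[
\ip{\E[g_3]\xi_1}{\xi_3}=\E\ip{g_1^{-1}\xi_1}{g_2\xi_3}.
\]
Apply \eqref{eq:mixing} to this identity and its two cyclic shifts, and sum:
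\[
\ip{H\xi}{\xi}\le\operatorname{Re}\ip{T^*\xi}{T\xi}+\kappa\|\xi\|^2-\tfrac\kappa2\big(\|T\xi\|^2+\|T^*\xi\|^2\big)\le\kappa\|\xi\|^2+(1-\kappa)\|H\xi\|^2 .
\]
So the spectrum of $H$ lies in $[-1,\frac{\kappa}{1-\kappa}]\cup\{1\}$.

If $1$ were in the spectrum, it would be isolated and would have an eigenvector $\xi$. Then $g_j(x)\xi_{j+1}=\xi_j\ne0$ for all $j$ and all $x\in S$. A nonzero vector of $\ell^2(G_S)$ has a finite, hence trivial, stabilizer. So each $g_j$ would be constant on $S$. Every block value occurs in $S$, so every string would lie in $\overline S$, which is excluded. Testing $H$ on vectors $(\xi_1,\xi_2,0)$ now gives
\begin{align}\label{eq:small}
\|\E[g_1]\|\le2\kappa/(1-\kappa).
\end{align}

\emph{The contradiction.} Suppose that $S$ is not $\delta$-obstructed. Take $P$ from Lemma~\ref{lem:transfer} and put $\delta_1=2\sqrt\delta$. Let $B_j(x)$ be the product of the $P_e$ along block $j$ of $x$. It is a contraction of degree $g_j(x)$, and $\E\,\tau(B_1B_2B_3)\ge1-\delta_1$. Set
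\[
V=B_1(x)B_1(\tilde x)^*,\qquad T_j=\E\,\pi(B_j),
\]
where $x,\tilde x$ are independent and uniform in $S$. Then $V$ and $V^*$ have the same law, and $\Pi_\theta=T_1T_1^*$.

Positive contractions $X,X'$ satisfy $\tau(XX')\ge\tau(X)+\tau(X')-1$. Hence $\E\,\tau(VV^*)\ge2\E\|B_1\|_2^2-1\ge1-4\delta_1$, which is (H1). Lemma~\ref{lem:kesten} and \eqref{eq:small} give (H2) with $\lambda=O(\kappa^2)$.

For (H3), inequality \eqref{eq:mixing} gives $\|T_1T_2-\E\,\pi(B_1B_2)\|\le\kappa$. Moreover $\E\|B_1B_2-B_3^*\|_2^2\le2\delta_1$. By \eqref{eq:replace}, we may therefore exchange $T_1T_2$ and $T_3^*$ inside any product of the $T_j$ and their adjoints. The error has the form in (H3), with coefficient $\kappa$ and $\|b\|_2^2\le2\delta_1$, and $b$ does not depend on $\theta$. The cyclic shifts and adjoints of this rule hold for the same reason. Four exchanges give
\[
\Pi_\theta^2=T_1T_1^*T_1T_1^*\approx T_1T_2T_3T_1T_1^*\approx T_1T_2T_2^*T_1^*\approx T_3^*T_2^*T_1^*\approx T_1T_1^*=\Pi_\theta .
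\]
So (H1)--(H3) hold with $\lambda=O(\kappa+\delta^{1/4})$, where the implied constant is absolute. For a small absolute $\delta$ and large $d^n$ this contradicts Proposition~\ref{prop:rigidity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kazhdan}]
Let $\Gamma\le G_S$ be infinite with property (T), and take the lazy random walk on a finite symmetric generating set of $\Gamma$. There is $\varrho<1$ such that its averaging operator has spectrum in $[0,\varrho]\cup\{1\}$ in every unitary representation. The value $1$ occurs only when there is an invariant vector. Fix $k$ with $\varrho^k\le\lambda_0/4$. Let $w$ be a random word representing $k$ steps of the walk, chosen so that $w$ and $w^*$ have the same law. Let $z=\E[w]$ in the group algebra of the free group $\mathbb F$ on the $a_e$.

Since $\Gamma$ is infinite, $z$ has norm at most $\lambda_0/4$ on $\ell^2(G_S)$. Also $z^2-z$ has norm at most $\lambda_0/4$ in the full group $C^*$-algebra $C^*(G_S)$. This algebra is the quotient of $C^*(\mathbb F)$ by the closed ideal generated by the elements $r_x-1$, $x\in S$. Hence $z^2-z=z_0+z_1$, where $\|z_0\|_{C^*(\mathbb F)}\le\lambda_0/2$ and $z_1$ is a finite linear combination of elements $u(vr_xv^{-1}-1)$ with $u,v\in\mathbb F$ and $x\in S$. All these choices depend only on $S$.

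Suppose that $S$ is not $\delta$-obstructed, and take $P$ from Lemma~\ref{lem:transfer}. Then $\tau(r_x(P))\ge1-2m\sqrt\delta$ for each $x\in S$. Every letter occurs in $S$, so $\|P_e\|_2\ge1-2m\sqrt\delta$. Write $P_e=U_e|P_e|$ with $U_e\in\mathcal M$ unitary. Then $\|P_e-U_e\|_2^2\le1-\|P_e\|_2^2$. It follows that $\|w(P)-w(U)\|_2$ and $\|r_x(U)-1\|_2$, for $x\in S$, are $O_S(\delta^{1/4})$.

Take $V=w(P)$ and $\lambda=\lambda_0$. Condition (H1) holds for small $\delta$, and (H2) holds by Lemma~\ref{lem:kesten}. For (H3), use \eqref{eq:replace} to replace $P$ by $U$ in $\Pi_\theta^2-\Pi_\theta$. What remains is the image of $z_0+z_1$ in the unitary representation $a_e\mapsto\pi(U_e)$ of $\mathbb F$. The image of $z_0$ has norm at most $\lambda_0/2$. Each term of $z_1$ is bounded by \eqref{eq:replace}, with $W=(vr_xv^{-1})(U)$ and $\tilde W=1$. So (H3) holds with $\|b\|_2=O_S(\delta^{1/4})$. For small $\delta$ this contradicts Proposition~\ref{prop:rigidity}.
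\end{proof}

\end{document}
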